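# Which Acyclic Queries Are Tractable over EL Knowledge Bases with Nominals, Reflexive Roles, and Transitive Roles?

Claude

*Autonomous unpublished manuscript*

## Abstract

Acyclic conjunctive queries can be answered in polynomial time over $\mathcal{ELH}$ knowledge bases, but nominals, a reflexive role, or a transitive role each make the problem NP-hard. With nominals, tractability returns for arborescent queries, which differ from other tree-shaped queries only in the direction of their edges. We ask which ways of directing a tree are tractable. We consider three logics: $\mathcal{ELHO}$, its extension with reflexivity, and its further extension with a fixed number of transitive roles. For each we define a width of oriented trees, and we prove a dichotomy for all classes of such trees. If the width is bounded, then the queries with these shapes can be answered in polynomial time, by running a datalog program of polynomial size with boundedly many variables per rule on the materialised knowledge base. If the width is unbounded, then no such programs exist. Both statements are unconditional. Under a non-uniform hardness hypothesis for the clique problem, unbounded width also excludes all polynomial-time algorithms. For example, over $\mathcal{ELHO}$ one can reverse any $O(\log n)$ edges of an arborescent query with $n$ variables and keep tractability, and under the hypothesis this bound is optimal.

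## 1 Introduction

The description logics of the $\mathcal{EL}$ family underlie the EL profile of OWL 2. Conjunctive queries (CQs) over knowledge bases (KBs) in these logics can be answered by the *combined approach*: one materialises a small model of the KB, evaluates the query in it, and discards the matches that are artefacts of that model (Lutz, Toman, and Wolter 2009; Stefanoni, Motik, and Horrocks 2013). CQ answering is NP-hard in combined complexity, so polynomial running time requires a restriction on the queries.

Acyclicity suffices for databases (Yannakakis 1981) and for $\mathcal{ELH}$ (Bienvenu et al. 2013). Stefanoni and Motik (2015) showed that it does not suffice for $\mathcal{ELHO}$, which adds nominals. They also showed that *arborescent* queries, whose edges all point towards a root, are tractable over $\mathcal{ELHO}$, and that one reflexive or one transitive role makes these queries NP-hard as well. Every tree can be directed towards a root. Hence no parameter of the undirected query graph explains these results, and it is natural to ask where the boundary lies.

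Existing classifications do not answer this question. For databases, the tractable classes of query graphs are those of bounded treewidth, under an assumption from parameterised complexity (Grohe, Schwentick, and Segoufin 2001). Barceló et al. (2019) obtained characterisations by treewidth up to equivalence for extensions of $\mathcal{ELH}$ without nominals, reflexivity, or transitivity. For OWL 2 QL, trees with boundedly many leaves are tractable (Bienvenu, Kikot, and Podolskii 2015), and the problem is W[1]-hard in the number of leaves (Bienvenu et al. 2017). All of these parameters ignore the direction of edges.

In Section 3 we define three widths of oriented trees. The widths for transitivity and reflexivity count antichains of edges that point towards the root. The width for nominals measures how many independent choices a match can make when it sends parts of the query to individuals.

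In Section 4 we show that each width is exact for its logic. A class of oriented trees has bounded width if and only if its queries have small datalog rewritings over the materialised model. Bounded width thus implies tractability, and the converse holds under a hypothesis on the circuit complexity of cliques. We assume no closure property of the class. For transitivity we assume a fixed number of transitive roles, and we show that every shape is NP-hard without this assumption.

Several tools come from earlier work. Our fork classes are those produced by the fork rule of the combined approach. The algorithm for reflexivity and transitivity is a saturation in the style of Bouajjani, Esparza, and Maler (1997). Monotone circuits were used to bound the size of rewritings by Gottlob et al. (2014), and storing a vertex of a clique as an offset in a sequence is familiar from subsequence problems (Pietrzak 2003). The proofs of the theorems are in the appendix.

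## 2 Preliminaries

**Knowledge bases.** We use the logic $\mathcal{ELHO}^s$ in the normal form of Stefanoni and Motik (2015). A KB $\mathcal K$ consists of ground atoms and axioms of the following types.

| Type | Axiom | Type | Axiom |
|---|---|---|---|
| 1 | $A\sqsubseteq B$ | 7 | $A_1\sqsubseteq\exists R.A$ |
| 2 | $A\sqsubseteq\{a\}$ | 8 | $\mathsf{trans}(R)$ |
| 3 | $A_1\sqcap A_2\sqsubseteq A$ | 9 | $\mathsf{refl}(R)$ |
| 4 | $\exists R.A_1\sqsubseteq A$ | 10 | $A\sqsubseteq\exists R.\mathsf{Self}$ |
| 5 | $S\sqsubseteq R$ | 11 | $\exists R.\mathsf{Self}\sqsubseteq A$ |
| 6 | $\mathsf{range}(R,A)$ | | |

We write $\sqsubseteq^*$ for the reflexive and transitive closure of the role inclusions. Roles in axioms of types 10 and 11 have no transitive subrole. We prove upper bounds for the following logics $\mathcal L_X$, and lower bounds for their fragments $\mathcal L_X^-$, in which only one role occurs.

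| $X$ | $\mathcal L_X$ | $\mathcal L_X^-$ |
|---|---|---|
| O | types 1–7, that is, $\mathcal{ELHO}$ | types 1, 2, 7 |
| R | all types except 8 | types 1, 7, and one axiom of type 9 |
| T | all types, with transitive roles from a fixed finite set $\mathcal P\ne\emptyset$ | types 1, 7, and one axiom of type 8 |

**Materialisation.** Stefanoni and Motik translate $\mathcal K$ into a datalog program $\mathsf D_{\mathcal K}$, which decides satisfiability of $\mathcal K$ in polynomial time. An axiom of type 7 becomes
$$A_1(x)\to R(x,o_{R,A})\wedge d_R(x,o_{R,A})\wedge A(o_{R,A}),$$
where $o_{R,A}$ is a fresh constant. Predicate $d_R$ marks direct edges, predicate $\mathsf{Self}_R$ marks genuine loops, and both are inherited by superroles.

Let $\mathcal K$ be satisfiable. Take the least model of $\mathsf D_{\mathcal K}$ with equal constants merged. Its elements are *individuals*, marked by $\mathsf{Ind}$, and the remaining *auxiliary* elements. Keep $d_R(t,t')$ only for auxiliary $t'$, and add $t\Rightarrow t'$ whenever some $d_R(t,t')$ is kept. Add a nullary fact $\mathsf{sub}_{P,R}$ whenever $P$ is transitive and $P\sqsubseteq^*R$. The result $\mathsf{mat}(\mathcal K)$ is computable in polynomial time.

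The *unravelling* $U$ has as elements the sequences $w=a\,t_1\cdots t_m$ where $a$ is an individual and $a\Rightarrow t_1\Rightarrow\dots\Rightarrow t_m$. These form a forest in which $w$ has root $a$ and depth $m$. The step from $w$ to its child $wt$ is an *$R$-step* if $d_R(\mathsf{last}(w),t)$. For a set $\rho$ of roles, it is a *$\rho$-step* if it is an $R$-step for all $R\in\rho$.

Atom $A(w)$ holds in $U$ iff $A(\mathsf{last}(w))$. For an individual $b$, atom $R(w,b)$ holds iff $R(\mathsf{last}(w),b)$. For $w'$ of positive depth with root $a$, atom $R(w,w')$ holds iff

1. $w=w'$ and $\mathsf{Self}_R(\mathsf{last}(w))$; or
2. $w'$ is a child of $w$ by an $R$-step; or
3. for some $P$ with $\mathsf{sub}_{P,R}$, a nonempty sequence of $P$-steps leads from $w$ to $w'$; or
4. for some $P$ with $\mathsf{sub}_{P,R}$, we have $P(\mathsf{last}(w),a)$, and all steps from $a$ to $w'$ are $P$-steps.

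The following restates the description of the canonical model by Stefanoni and Motik (2015, Appendices B and D of the arXiv version).

**Fact 1.** *A satisfiable KB entails a Boolean CQ if and only if the CQ has a match in $U$.*

**Queries and shapes.** A *shape* is a tree $G$ with $n\ge2$ vertices, an arbitrary direction on each edge, and a distinguished root $r$. A Boolean CQ without individuals *has shape* $G$ if its variables are the vertices of $G$, and it contains an atom of the form $R(x,y)$ exactly when $G$ has an edge from $x$ to $y$. Unary atoms are unrestricted, and an edge may carry several roles. Individuals can be accommodated by replacing each occurrence with a fresh variable that is marked by a fresh concept.

The neighbour of $x\neq r$ towards the root is $p(x)$, and $x$ is a *successor* of $p(x)$. We write $x\preceq y$, and say that $y$ is *beyond* $x$, if $x$ lies on the path from $r$ to $y$. The vertices beyond $x$, including $x$, form the subtree $G_x$. Chains and antichains of vertices refer to $\preceq$.

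A vertex $x\neq r$ is *ascending* if its edge points from $x$ to $p(x)$, and it is a *gate* otherwise. Arborescent shapes are those without gates.

## 3 Three Widths of Oriented Trees

Think of a match as being built outwards from the root of the query. An ascending vertex moves up in $U$, and a gate moves down. Different gates can choose their children independently. In contrast, all ascending vertices that leave a subtree of $U$ must share the same ancestors. Our widths measure how much information can pass from a subtree to these ancestors.

### 3.1 Transitive and Reflexive Roles

With a transitive role, an ascending vertex can wait for an arbitrarily distant ancestor, and the waiting vertices can form any antichain. With a reflexive role, an edge can be contracted but not stretched, so only long branches reach distant ancestors.

**Definition 1.** Let $\mathsf{len}(x)$ be the largest number of ascending vertices other than $x$ on a path in $G_x$ that starts at $x$.

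- $\mathsf{wd}_T(G)$ is the least integer $c\geq0$ such that the ascending vertices form at most $n^c$ antichains.
- $\mathsf{wd}_R(G)$ is the least integer $c\geq0$ such that the ascending vertices $x$ with $\mathsf{len}(x)\ge c$ form at most $n^c$ antichains.

**Example 1.** We have $\mathsf{wd}_R\le\mathsf{wd}_T$, and $\mathsf{wd}_T$ is at most the number of leaves. Arborescent stars have unbounded $\mathsf{wd}_T$, but $\mathsf{wd}_R\le1$. Arborescent spiders with $k$ legs of length $k$ have unbounded $\mathsf{wd}_R$. A path with logarithmically many pendant vertices has bounded $\mathsf{wd}_T$, although its number of leaves is unbounded.

### 3.2 Nominals

In $\mathcal{ELHO}$, edges can be neither stretched nor contracted. A gate can, however, be sent to an individual, and this releases the vertices beyond it from the current tree of $U$.

Let $\mathsf{ht}(r)=0$. Let $\mathsf{ht}(x)$ be $\mathsf{ht}(p(x))+1$ if $x$ is ascending, and $\mathsf{ht}(p(x))-1$ if $x$ is a gate. Put
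$$\mathsf{rise}(x)=\max_{y\succeq x}\mathsf{ht}(y)-\mathsf{ht}(x).$$

**Definition 2.** Two vertices belong to the same *fork class* if they have the same height and the path between them contains no higher vertex. The class of $x$ is $[x]$. The *valley* $D_v$ of a class $v$ is the largest subtree of $G$ that contains $v$ and no higher vertex.

Ordered by inclusion of their valleys, the classes form the *fork tree* $F$. The parent of $v$ in $F$ is $v^+$, and $F_v$ consists of $v$ and its descendants.

An *exit* of $v$ is an ascending vertex $x$ with $p(x)\in v$. A gate $g$ is *owned* by $[p(g)]$, and by each set of classes that contains $[p(g)]$. For a set $Y$ of gates, the *trace* $\mathsf{tr}^k_v(Y)$ consists of the exits $x$ of $v$ with $\mathsf{rise}(x)\ge k$ that are beyond a gate of $Y$ owned by $F_v$.

Thus a trace lists the far-reaching exits that are released when the gates in $Y$ are sent to individuals. Releasing more exits never hurts, so only choices between incomparable traces matter. A KB can impose such a choice by storing it throughout a connected part of $F$.

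**Definition 3.** A *switchboard of order $k\geq 1$* at a class $v$ consists of pairwise disjoint subtrees of $F_v$, called *cells*, which are divided into $k$ *groups*. Each cell has between 1 and $n$ *options*, and each option is a set of gates owned by that cell. An *outcome* of a group is a set $\mathsf{tr}^k_v(Y)$, where $Y$ is the union of one option from each cell of the group. We require that

1. gates occurring in options of different groups are incomparable, and
2. each group has at least $n$ outcomes that are maximal under inclusion.

$\mathsf{wd}_O(G)$ is the largest order of a switchboard in $G$, or 0 if there is none.

Each group needs at least $\log_2n$ gates, so a shape with $g$ gates has $\mathsf{wd}_O\le g/\log_2n$. In particular, arborescent shapes have width 0. The width is also at most the number of classes that own a gate, and at most the largest difference between two heights.

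**Example 2.** Consider a spider in which each leg consists of two gates followed by any number of ascending vertices. The number of traces can be exponential in the number of legs. However, a cell that does not contain $[r]$ owns at most one gate, so a group of such cells has only one maximal outcome. Hence $\mathsf{wd}_O\le1$.

**Example 3.** Fix $k$ and let $n$ be large. For each $0\le i<k$, attach $2\lceil\log_2n\rceil$ legs to the root, each consisting of $i$ ascending vertices, one gate, and $2k+1$ ascending vertices. Add ascending leaves at the root until there are $n$ vertices.

Let $v_i$ be the class of height $i$ whose valley contains the root. Each leg contains an exit of $v_{k-1}$ that is beyond its gate and has rise at least $k$. Let the $i$th group consist of the cell $\{v_i\}$, with $n$ distinct options that each contain half of the gates owned by $v_i$. This is a switchboard of order $k$ at $v_{k-1}$.

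## 4 The Dichotomy

An *$\mathcal L$-rewriting* of $q$ is a datalog program $\Pi$, possibly with facts over fresh constants, such that each satisfiable $\mathcal L$-KB $\mathcal K$ satisfies
$$\mathcal K\models q\quad\text{iff}\quad\Pi\cup\mathsf{mat}(\mathcal K)\models\mathsf{goal}.$$
Such a program does the work of both the evaluation step and the filtering step of the combined approach. A class $\mathcal C$ of shapes has *compact* $\mathcal L$-rewritings if, for some constant $d$, each query $q$ with a shape in $\mathcal C$ has an $\mathcal L$-rewriting of size at most $|q|^d$ with at most $d$ variables per rule.

**Theorem 1.** *Fix $X\in\{O,R,T\}$ and a bound on $\mathsf{wd}_X$. For the queries whose shapes respect this bound, $\mathcal L_X$-rewritings with boundedly many variables per rule can be computed in polynomial time. Hence these queries can be answered over $\mathcal L_X$-KBs in polynomial time in combined complexity.*

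Conversely, every single shape of large width can express the clique problem.

**Theorem 2.** *For each $\ell\ge3$ there is a number $c$ with the following property. Let $X\in\{O,R,T\}$, and let $G$ be a shape with $n$ vertices and $\mathsf{wd}_X(G)>c$. Then there is a query $q$ of shape $G$ with $O(n)$ atoms, and for each graph $H$ on $n$ vertices a satisfiable $\mathcal L_X^-$-KB $\mathcal K_H$ with $O(n^5)$ axioms and facts, such that*

1. *$\mathcal K_H\models q$ if and only if $H$ has an $\ell$-clique; and*
2. *as $H$ ranges over the graphs with at least one edge, each possible member of $\mathcal K_H$ or $\mathsf{mat}(\mathcal K_H)$ is present exactly when $H$ contains a certain set of at most two edges.*

*The constants in the $O$-notation do not depend on $\ell$.*

A class of shapes may be very sparse, and it need not be computable. To bound arbitrary algorithms we therefore use a non-uniform assumption.

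**Clique hypothesis.** For each $d$ there is an $\ell$ such that, for all sufficiently large $n$, no Boolean circuit of size $n^d$ decides whether a graph on $n$ vertices has an $\ell$-clique.

By the usual grouping of clauses, this hypothesis holds if 3SAT with $m$ clauses requires circuits of size $2^{\Omega(m)}$ for all large $m$. Its monotone version is a theorem: for fixed $\ell\geq 3$, monotone circuits require size $\Omega((n/\log n)^\ell)$ (Razborov 1985; Alon and Boppana 1987).

**Theorem 3.** *Let $X\in\{O,R,T\}$, let $\mathcal L$ be a logic between $\mathcal L^-_X$ and $\mathcal L_X$, and let $\mathcal C$ be any class of shapes. Consider the following statements.*

1. *$\mathsf{wd}_X$ is bounded on $\mathcal C$.*
2. *$\mathcal C$ has compact $\mathcal L$-rewritings.*
3. *Some algorithm answers all queries with shapes in $\mathcal C$ over $\mathcal L$-KBs in polynomial time.*

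*Statements 1 and 2 are equivalent, and they imply statement 3. Under the clique hypothesis, all three are equivalent.*

Statement 2 does not mention roots, so boundedness of each width is independent of how the roots are chosen. Since the logics are nested, bounded $\mathsf{wd}_T$ implies bounded $\mathsf{wd}_R$, which implies bounded $\mathsf{wd}_O$. By Example 1, neither implication can be reversed. Example 3 and the bound $\mathsf{wd}_O\le g/\log_2n$ show how far one can depart from arborescence.

**Corollary 4.** *Let $\mathcal C_f$ consist of the shapes obtained by reversing at most $f(n)$ edges of an arborescent shape with $n$ vertices. Then $\mathcal C_f$ has compact $\mathcal{ELHO}$-rewritings if and only if $f(n)=O(\log n)$. In that case it is tractable over $\mathcal{ELHO}$. Under the clique hypothesis, it is intractable otherwise.*

Finally, the bound on the number of transitive roles cannot be dropped. The proof adapts the gadget that Stefanoni and Motik use to show that filtering is hard.

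**Proposition 5.** *For each fixed shape $G$, answering queries of shape $G$ over unrestricted $\mathcal{ELHO}^s$ KBs is NP-hard.*

*Proof.* Given clauses $C_1,\dots,C_m$, take $A_0(a)$ and $A_{j-1}\sqsubseteq\exists S_l.A_j$ for each literal $l\in C_j$. For each literal $l'$, take a transitive role $P_{l'}$, with $S_l\sqsubseteq P_{l'}$ whenever $l$ and $l'$ are not complementary. For each propositional variable $v$, add $P_v\sqsubseteq T_v$ and $P_{\neg v}\sqsubseteq T_v$. Label one edge $(x,y)$ of $G$ by $A_0(x)\wedge\bigwedge_vT_v(x,y)\wedge A_m(y)$, and all other edges by a fresh reflexive role. A match exists exactly when one can choose a literal from each clause without choosing a complementary pair. ∎

## 5 Outlook

Our results classify shapes, and so they cover all ways of labelling a shape at once. A finer classification would consider classes of labelled queries up to equivalence, as Barceló et al. (2019) do for $\mathcal{ELH}$. Cyclic shapes remain open, and so does the complexity of computing $\mathsf{wd}_O$ exactly. Our algorithm needs only an upper bound on this width.

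## References

- Alon, N., and Boppana, R. 1987. The monotone circuit complexity of Boolean functions. *Combinatorica* 7.
- Barceló, P.; Feier, C.; Lutz, C.; and Pieris, A. 2019. When is ontology-mediated querying efficient? *LICS*. arXiv:2003.07800.
- Bienvenu, M.; Kikot, S.; Kontchakov, R.; Podolskii, V.; Ryzhikov, V.; and Zakharyaschev, M. 2017. The complexity of ontology-based data access with OWL 2 QL and bounded treewidth queries. *PODS*. arXiv:1702.03358.
- Bienvenu, M.; Kikot, S.; and Podolskii, V. 2015. Tree-like queries in OWL 2 QL: succinctness and complexity results. *LICS*. arXiv:1406.3047.
- Bienvenu, M.; Ortiz, M.; Šimkus, M.; and Xiao, G. 2013. Tractable queries for lightweight description logics. *IJCAI*.
- Bouajjani, A.; Esparza, J.; and Maler, O. 1997. Reachability analysis of pushdown automata: application to model-checking. *CONCUR*.
- Gottlob, G.; Kikot, S.; Kontchakov, R.; Podolskii, V.; Schwentick, T.; and Zakharyaschev, M. 2014. The price of query rewriting in ontology-based data access. *Artificial Intelligence* 213.
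- Grohe, M.; Schwentick, T.; and Segoufin, L. 2001. When is the evaluation of conjunctive queries tractable? *STOC*.
- Lutz, C.; Toman, D.; and Wolter, F. 2009. Conjunctive query answering in the description logic EL using a relational database system. *IJCAI*.
- Pietrzak, K. 2003. On the parameterized complexity of the fixed alphabet shortest common supersequence and longest common subsequence problems. *JCSS* 67.
- Razborov, A. 1985. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR* 281.
- Stefanoni, G., and Motik, B. 2015. Answering conjunctive queries over EL knowledge bases with transitive and reflexive roles. *AAAI*. arXiv:1411.2516.
- Stefanoni, G.; Motik, B.; and Horrocks, I. 2013. Introducing nominals to the combined query answering approaches for EL. *AAAI*. arXiv:1303.7430.
- Yannakakis, M. 1981. Algorithms for acyclic database schemes. *VLDB*.

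## A Queries as Modal Formulas

Fix a query $q$ of shape $G$. For $\mathcal L_O$ and $\mathcal L_R$, put $\mathcal P=\emptyset$.

**Types.** Case 4 in the definition of $U$ refers to a whole branch, and we first make it local. Replace each auxiliary element $t$ by the triples $(a,\Theta,t)$ with $a$ an individual and $\Theta\subseteq\mathcal P$. Let

- $a\Rightarrow(a,\Theta,t)$ if $a\Rightarrow t$ is a $\Theta$-step, and
- $(a,\Theta,t)\Rightarrow(a,\Theta',t')$ if $\Theta'\subseteq\Theta$ and $t\Rightarrow t'$ is a $\Theta'$-step.

The individuals and the triples reachable from them are the *types*. Triples inherit their facts, and steps their roles, from the last components. For an individual $b$, let $j_R(t,b)$ mean $R(t,b)$. Let $j_R(t,(a,\Theta,t'))$ mean that $P(t,a)$ and $\mathsf{sub}_{P,R}$ hold for some $P\in\Theta$. Since $\mathcal P$ is fixed, all of this is definable in datalog with three variables for each type.

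Build $U$ from types, using $j_R$ for edges into individuals and in place of case 4. The new interpretation maps to the old one by projection. The old one maps to the new one by choosing each $\Theta$ as large as possible. Both maps are homomorphisms, so we use the new $U$ in Appendices A, C, and D.

For a nonempty set $\rho$ of roles, $R(w,w')$ holds for all $R\in\rho$ exactly in the following cases:

- $j_R(\mathsf{last}(w),\mathsf{last}(w'))$ holds for all $R\in\rho$;
- $w=w'$, and $t=\mathsf{last}(w)$ satisfies $\mathsf{Loop}_\rho(t)=\bigwedge_{R\in\rho}(\mathsf{Self}_R(t)\vee j_R(t,t))$;
- $w'$ is a child of $w$ by a $\rho$-step;
- a nonempty sequence of $\Theta$-steps leads from $w$ to $w'$, where $\Theta\subseteq\mathcal P$ satisfies $\mathsf{Cov}_{\rho,\Theta}=\bigwedge_{R\in\rho}\bigvee_{P\in\Theta}\mathsf{sub}_{P,R}$.

To see this, distinguish whether $w$ is $w'$, its parent, a more distant ancestor, or none of these. For a proper ancestor, $j_R$ implies case 3 of the definition of $U$. For the parent, case 3 implies case 2.

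**Formulas.** Add a symbol $\star$ with $\star\Rightarrow\star$ and $\star\Rightarrow a$ for all individuals $a$. These pairs carry no roles. Pad each element of $U$ on the left with copies of $\star$. For a constant $e\ge2$, the *window* of an element consists of its last $e$ entries.

Let $\lambda_x$ be the conjunction of the concepts on $x$, and let $\rho_y$ be the set of roles on the edge between $y$ and $p(y)$. Let $\varphi_x$ hold at $w$ if the restriction of $q$ to $G_x$ has a match that sends $x$ to $w$. Let $M_x(\bar t)$ mean that $\varphi_x$ holds at *some* element with window $\bar t$.

Let $\mathsf{Jump}_y(t)$ mean that $t$ and the last entry of some window in $M_y$ are related by all $j_R$ with $R\in\rho_y$, in the direction of the edge. This predicate is definable from $M_y$. Formula $\langle\rho\rangle_y\chi$ holds at $w$ if $\chi$ holds one $\rho$-step away: at the parent of $w$ if $y$ is ascending, and at some child if $y$ is a gate. The four cases above give the following equations, read as a least fixpoint.

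$$\begin{aligned}
\varphi_x&\equiv\lambda_x\wedge\textstyle\bigwedge_{p(y)=x}\psi_y\\
\psi_y&\equiv\mathsf{Jump}_y\vee(\mathsf{Loop}_{\rho_y}\wedge\varphi_y)\vee\langle\rho_y\rangle_y\varphi_y\vee\textstyle\bigvee_{\Theta}(\mathsf{Cov}_{\rho_y,\Theta}\wedge\langle\Theta\rangle_y\varphi_{y,\Theta})\\
\varphi_{y,\Theta}&\equiv\varphi_y\vee\langle\Theta\rangle_y\varphi_{y,\Theta}
\end{aligned}\tag{1}$$

The query is entailed iff $M_r$ is nonempty. For Theorem 1 it therefore suffices to define the predicates $M_x$, working from the leaves of $G$ to its root.

In $\mathcal L_O$, equation (1) reduces to $\psi_y\equiv\mathsf{Jump}_y\vee\langle\rho_y\rangle_y\varphi_y$. For ascending $y$, predicate $\mathsf{Jump}_y$ then holds only at individuals.

**Lemma 6.** *The truth of $\varphi_x$ at an element depends only on the element's last $\mathsf{len}(x)+1$ entries in $\mathcal L_R$, and on its last $\mathsf{rise}(x)+1$ entries in $\mathcal L_O$.*

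*Proof.* Use induction from the leaves. Predicates $\lambda_x$, $\mathsf{Jump}$, and $\mathsf{Loop}$ depend only on the last entry. Moving to the parent loses one known entry, and an ascending successor $y$ satisfies $\mathsf{len}(y)<\mathsf{len}(x)$ and $\mathsf{rise}(y)<\mathsf{rise}(x)$. Moving to a child gains one entry, and a gate $y$ satisfies $\mathsf{rise}(y)\le\mathsf{rise}(x)+1$. Finally, every successor satisfies $\mathsf{len}(y)\le\mathsf{len}(x)$, which covers children and loops in $\mathcal L_R$. ∎

## B Antichains and Bundles

A *bundle* is a family of nonempty chains of non-root vertices such that vertices in different chains are incomparable. Its *capacity* is $\prod_C(|C|+1)$. A *code* for a bundle is a list of $n$ integer vectors $(a_C)_C$ with $0\le a_C\le|C|$ that are pairwise incomparable in the product order.

**Lemma 7.** *Let $Z_1,\dots,Z_k$ be sets of non-root vertices, not necessarily distinct, each with more than $n^{6k}$ antichains. Then each $Z_i$ contains a bundle $\mathcal B_i$ of capacity at least $n^2$, such that vertices in different bundles are incomparable. Each $\mathcal B_i$ has a code.*

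*Proof.* Let $\alpha(Z)$ be the number of antichains in $Z$, and let $\beta(Z)$ be the largest capacity of a bundle in $Z$. We first show by induction that $\alpha\le\beta^2/2$ if $Z$ has a least element. Such a set consists of a chain of length $L\geq 1$ followed by $j\ne1$ mutually incomparable trees $Z^1,\dots,Z^j$, and $\alpha(Z)=L+\prod_i\alpha(Z^i)$. If $j=0$, then $\alpha=\beta\ge2$. If $j\ge2$, then $\beta\ge\prod_i\beta(Z^i)\ge4$ and $\beta>L$, so $\alpha\le\beta+\beta^2/4\le\beta^2/2$. Multiplying over the trees of a forest gives $\alpha\le\beta^2$ for every $Z$.

Thus each $Z_i$ contains a bundle of capacity more than $n^{3k}$. Number $G$ in depth-first order. Associate with each chain the interval occupied by the subtree beyond its first vertex. Within one bundle these intervals are disjoint. Each chain contributes a factor of at most $n$, so each bundle contains $k$ consecutive blocks of chains, each of capacity at least $n^2$ and less than $n^3$.

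For $j=1,\dots,k$, select among the unused indices $i$ one whose $j$th block ends first, and let $\mathcal B_i$ be that block. Each selected block ends before any block selected later begins. Hence the selected bundles are mutually incomparable.

Each $\mathcal B_i$ admits at least $n^2$ vectors, whose coordinate sums lie between 0 and $n-1$. Some $n$ of them have the same sum, and these form a code. ∎

## C Proof of Theorem 1 for $\mathcal L_R$ and $\mathcal L_T$

Let $c$ bound the width, and use windows of length $c+2$. For $\mathcal L_T$, let $Z$ contain all ascending vertices. For $\mathcal L_R$, let $Z$ contain those with $\mathsf{len}\ge c$. If $y\notin Z$ is ascending, then by Lemma 6 formula $\psi_y$ is a property of the window that is definable from $M_y$. We treat such $\psi_y$ as atomic.

A *frontier* contains one formula $\varphi_y$ or $\varphi_{y,\Theta}$ for each $y$ in some antichain of $Z$, and we read it as a conjunction. Each antichain $A$ of $Z$ satisfies $2^{|A|}\le n^c$. Hence there are at most $n^{c(|\mathcal P|+2)}$ frontiers, and they can be listed in polynomial time.

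Let $\chi$ range over frontiers and subformulas of (1), and let $\Delta$ range over frontiers. Predicate $I_{\chi,\Delta}(\bar t)$ is to guarantee that $\chi$ holds at each element with window $\bar t$, provided that all members of $\Delta$ hold at its parent. Write $\bar t\cdot t'$ for the window of a child of type $t'$. We use the following rules, restricted to windows of elements of $U$.

- **Atoms.** Derive $I_{\chi,\emptyset}(\bar t)$ if the atomic formula $\chi$ holds of $\bar t$.
- **Disjunctions and equations.** Pass $I_{\cdot,\Delta}(\bar t)$ from a disjunct to the disjunction, and from the right side of an equation to its left side.
- **Conjunctions.** From $I_{\chi_1,\Delta_1}(\bar t)$ and $I_{\chi_2,\Delta_2}(\bar t)$ derive $I_{\chi_1\wedge\chi_2,\Delta_1\cup\Delta_2}(\bar t)$, if $\Delta_1\cup\Delta_2$ is a frontier.
- **Upward steps.** For $y\in Z$, derive $I_{\langle\rho\rangle_y\chi,\{\chi\}}(\bar t)$ if $\bar t$ ends with a $\rho$-step.
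- **Downward steps.** For a gate $y$ and a $\rho$-step to $t'$, derive $I_{\langle\rho\rangle_y\chi,\Delta'}(\bar t)$ from $I_{\chi,\Delta}(\bar t\cdot t')$ and $I_{\Delta,\Delta'}(\bar t)$.

The empty frontier counts as a true atom. Each rule preserves the guarantee.

Conversely, take a finite derivation of $\chi$ at $w$ from (1), and cut each branch where it first reaches the parent of $w$. Two cut branches separate at a conjunction whose conjuncts concern incomparable vertices. The formulas at the cuts therefore form a frontier $\Delta$.

The rules derive $I_{\chi,\Delta}$ of the window of $w$, by induction on the size of the derivation. Only a downward step needs comment. Apply the inductive hypothesis first to the derivation at the child, which yields a frontier at $w$. Then apply it to the derivations of the members of that frontier, and combine the results by the rule for conjunctions.

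Finally, derive $E_\chi(\bar t)$ from $I_{\chi,\emptyset}(\bar t)$, and derive $E_\chi(\bar t\cdot t')$ from $I_{\chi,\Delta}(\bar t\cdot t')$ and $E_\Delta(\bar t)$. Then $E_\chi(\bar t)$ is derived iff $\chi$ holds at some element with window $\bar t$. Soundness follows from the guarantee. Completeness follows by induction on depth, since the frontier at an individual is empty. Thus $M_x=E_{\varphi_x}$. There are polynomially many rules, each with $O(c+1)$ variables. ∎

## D Proof of Theorem 1 for $\mathcal L_O$

Fix $k$ larger than the bound on the width, so that $G$ has no switchboard of order $k$. Put $N=n^{6k}$, and use windows of length $k+1$. Call $x$ *high* if $\mathsf{rise}(x)\ge k+1$, and write $\mathsf{tr}_v$ for $\mathsf{tr}^{k+1}_v$. The *traces at $v$* of a set of gates are the values of $\mathsf{tr}_v$ on its subsets. The traces of a set of classes are those of the gates that it owns.

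The following properties are direct from Definition 2.

- **V1.** Each edge of $G$ points from $v^+$ to $v$ for some class $v$. Different children of a class have disjoint valleys.
- **V2.** A path moving away from $r$ can leave $D_v$ only through an exit of $v$. No vertex beyond that exit belongs to $D_v$.
- **V3.** If $r\notin D_v$, then the $\preceq$-least vertex of $D_v$ is a gate in $v$, called the *entry* of $v$. Each gate is the entry of its class.
- **V4.** If a subtree of $G$ is mapped to a forest so that each edge leads from a parent to a child, then vertices in the same class have the same image.

### D.1 Shapes without Switchboards

**Lemma 8.** *For each class $v$ there is a set $X_v$ of fewer than $k$ classes such that, for each subtree $Q$ of $F_v$ avoiding $X_v$, function $\mathsf{tr}^k_v$ takes at most $N$ values on the sets of gates owned by $Q$. In particular, $Q$ has at most $N$ traces at $v$.*

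*Proof.* A family of subtrees of a tree either has $k$ disjoint members or can be met by fewer than $k$ nodes. Indeed, one can repeatedly choose a member whose top node is deepest and discard all members containing that node. So suppose that $Q_1,\dots,Q_k$ are disjoint and each gives more than $N$ values.

Let $Z_i$ contain one gate owned by $Q_i$ for each nonempty value of $\mathsf{tr}^k_v$ on a single such gate. Each value given by $Q_i$ is attained on an antichain of $Z_i$, so Lemma 7 applies. Traces of single gates strictly decrease along a chain, and they are disjoint for different chains. For each code vector $(a_C)_C$ of $\mathcal B_i$, give $Q_i$ the option consisting of the last $a_C$ gates of each chain $C$. The $n$ outcomes are pairwise incomparable. With one cell in each group, we obtain a switchboard of order $k$, a contradiction. ∎

Let $u$ be a child of $h$. For each high exit $x$ of $u$, choose an exit $x^\uparrow\succeq x$ of $h$ with rise at least $k$; it exists on a path from $x$ to a highest vertex of $G_x$. By V2, a gate $g$ owned by $F_u$ satisfies $g\preceq x^\uparrow$ iff $g\preceq x$. On such gates, $\mathsf{tr}^k_h$ therefore determines $\mathsf{tr}_u$.

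Call $u$ *small* if it has an entry and $F_u$ has at most $N$ traces at $u$. By Lemma 8 and V3, at most $k$ children of a class are not small. A *plan* for $h$ assigns to each small child $u$ a family $\omega(u)$ of traces at $u$ that is linearly ordered by inclusion.

**Lemma 9.** *For each class $h$ one can compute in polynomial time a set $\Omega_h$ of at most $N^{2k+1}$ plans with the following property. For each set $Y$ of gates, some $\omega\in\Omega_h$ satisfies $\mathsf{tr}_u(Y)\in\omega(u)$ for all small children $u$ whose entries are not beyond a gate of $Y$.*

*Proof.* We twice construct a switchboard at $h$. In doing so, it suffices to find $n$ maximal members among the intersections of a group's outcomes with a fixed set of exits, because each of them comes from a maximal outcome.

Call a small child $u$ *branching* if $F_u$ has two incomparable traces at $u$. Then $F_u$ owns two incomparable gates with nonempty traces.

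*Claim 1. The entries of the branching children form at most $N$ antichains.*

Otherwise Lemma 7 gives $k$ mutually incomparable bundles of entries. Consider a chain $y_1\prec\dots\prec y_L$ in one of them. In $F_{[y_i]}$ choose incomparable gates $g_i,g_i'$ with nonempty traces, named so that $g_i\not\preceq y_{i+1}$ for $i<L$. By V1, $y_{i+1}\not\preceq g_i$ holds as well. Make $F_{[y_i]}$ a cell with options $\{g_i\}$ and $\{g_i'\}$. Let $e_i$ be $x^\uparrow$ for a high exit $x$ of $[y_i]$ beyond $g_i$, and choose $e_{L+1}$ beyond $g_L'$ in the same way.

Given a choice of options, let $j$ be the first index at which $g_j'$ is chosen, or $L+1$ if there is none. The outcome does not contain $e_j$. If $g_i$ is chosen for all $i\ne j$, it contains all the other $e_i$. So the chain has $L+1$ maximal outcomes on these exits. Different chains do not affect each other's exits. Making each bundle a group thus gives a switchboard of order $k$, which proves the claim.

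Now let $S$ be a set of branching children. For $u\in S$, let $Z_u$ contain the gates owned by $F_u$ that have no entry of a member of $S$ beyond them. Let $b_u\le N$ be the largest number of pairwise incomparable traces of $Z_u$ at $u$.

*Claim 2. $\prod_{u\in S}b_u\le N^{2k}$.*

Gates $g\in Z_u$ and $g'\in Z_{u'}$ are incomparable for $u\ne u'$. Indeed, $g\preceq g'$ and $g\notin D_{u'}$ would put the entry of $u'$ beyond $g$. Make $F_u$ a cell with $\min(b_u,n)$ options that are subsets of $Z_u$ and have incomparable traces. If $\prod_u\min(b_u,n)\ge n^{2k}$, we can greedily form $k$ groups in each of which this product is at least $n$. Different choices of options in a group give incomparable outcomes on the exits $x^\uparrow$ with $x\in\mathsf{tr}_u(Z_u)$, so we obtain a switchboard. Hence the product is less than $n^{2k}$. Since $b_u\le\min(b_u,n)^{6k}$, the claim follows.

Let $S$ range over the sets of branching children that are downward closed in the order $\preceq$ on their entries. By Claim 1 there are at most $N$ such sets. For $u\in S$, use Dilworth's theorem to partition the traces of $Z_u$ into $b_u$ chains. Form one plan for each $S$ and each way of choosing one of these chains for every $u\in S$. Each plan assigns all traces to a small child that is not branching, and no traces to a branching child outside $S$.

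Given $Y$, let $S$ contain the branching children whose entries are not beyond a gate of $Y$. This set is downward closed. For $u\in S$, the gates of $Y$ owned by $F_u$ belong to $Z_u$, so a suitable plan exists.

Traces can be listed by adding one gate at a time, stopping once their number exceeds the relevant bound. The sets $S$ can be listed with polynomial delay, and minimum chain partitions are found by bipartite matching. ∎

### D.2 Tasks

For a vertex $s$ and $\eta\ge\mathsf{ht}(s)$, the *region* $W(s,\eta)$ is the largest subtree of $G_s$ that contains $s$, has no vertex of height above $\eta$, and in which all ascending vertices other than $s$ are high. A *border vertex* is a vertex outside the region that is a successor of a vertex inside it. It is ascending, and if it is high then it has height $\eta+1$.

A *task* consists of a region and a predicate $B_y$ on windows for each border vertex $y$, where $B_y=M_y$ if $y$ is not high. Put $\varphi'_y=B_y$ on the border, and inside the region put
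$$\varphi'_x=\lambda_x\wedge\bigwedge_{y\text{ gate}}(\mathsf{Jump}_y\vee\langle\rho_y\rangle_y\varphi'_y)\wedge\bigwedge_{y\text{ ascending}}\langle\rho_y\rangle_y\varphi'_y,$$
where $y$ ranges over the successors of $x$. To *solve* the task is to define the set of last $k+2$ entries of the elements that satisfy $\varphi'_s$. We need two kinds of tasks.

**Main tasks.** For each high border vertex $y$, let $B_y$ require $M_y$ and that the last entry is an individual. By Lemma 6, $\varphi'_s$ implies $\varphi_s$. Conversely, let $\varphi_s$ hold at an element of depth $m\ge1$, and put $\eta=\mathsf{ht}(s)+m-1$. Evaluation reaches the vertices of $W(s,\eta)$ at positive depth and the high border vertices at depth 0, so $\varphi'_s$ holds. At most $n$ values of $\eta$ give different regions.

The main tasks therefore define $M_s$ for elements of positive depth. At an individual, (1) defines $M_s$ directly from the predicates $M_y$ of the successors, because an element of depth 1 is determined by its window.

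**Box tasks.** Let $u$ be small with entry $y$, and let $K$ be a trace at $u$. The high border vertices of $W(y,\mathsf{ht}(y))$ are exactly the high exits of $u$. Let $B_x$ be false for $x\in K$, and true for the other high exits.

Evaluation of $\langle\rho_y\rangle_y\varphi'_y$ at an element never moves above that element. Its truth thus depends only on the window, and solving the task defines it as a predicate $\mathsf{Box}_{u,K}$ on windows. This predicate says that the valley of $u$ can be matched so that the exits in $K$ are released, assuming that the other high exits are satisfied.

There are polynomially many tasks. We now solve a task with region $W=W(s,\eta)$, using $M_y$ and $\mathsf{Box}_{[y],K}$ only for vertices $y$ strictly beyond $s$.

### D.3 A Constraint System for a Task

The classes that meet $W$ form a subtree of $F$. Give its top class $k+1$ dummy ancestors. The *spine* consists of $[s]$ and all its ancestors in this extended tree.

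The top class is *kept*. A child of a kept class that meets $W$ is *boxed* if it is small and not on the spine, and kept otherwise. So each kept class has at most $k+1$ kept children. The entry and all high exits of a boxed class lie in $W\setminus\{s\}$. A vertex of $W$ is kept if its class is.

The *territory* of a kept class $h$ consists of $h$ and the sets $F_u$ for its boxed children $u$. For kept $v$, a kept class $h\in F_v$ is *heavy for $v$* if its territory has more than $N^{k^2}$ traces at $v$. Otherwise it is *light for $v$*.

**Lemma 10.** *Fewer than $k$ classes are heavy for $v$. The territories of the classes that are light for $v$ together have at most $N^{k^3}$ traces at $v$. If $h$ is heavy for $v$, then it is heavy for each class on the path from $h$ to $v$.*

*Proof.* Remove from the kept part of $F_v$ the at most $k-1$ classes whose territories meet $X_v$. At most $1+(k-1)(k+1)=k^2$ components remain. The territories in one component form a subtree avoiding $X_v$. By Lemma 8, all remaining territories together have at most $N^{k^2}$ traces. So each heavy class was removed. Restoring the removed light classes multiplies the number of traces by at most $N^{k^2(k-1)}$.

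For the last statement, let $u$ be a child of $v$ with $h\in F_u$, and let $Y$ consist of gates owned by $F_u$. By V2, $\mathsf{tr}_v(Y)$ consists of the high exits of $v$ beyond a member of $\mathsf{tr}_u(Y)$. So the territory of $h$ has at least as many traces at $u$ as at $v$. ∎

**Variables.** Each kept or dummy class $v$ has a variable $z_v$ ranging over the types and $\star$. Let $\bar z_v$ be the window formed by the variables of $v$ and its $k$ nearest ancestors. Each kept class $v$ has two further variables. Variable $\omega_v$ ranges over $\Omega_v$. Variable $K_v$ ranges over the at most $N^{k^3}$ traces in Lemma 10, and over the set of all vertices of $G$.

**Tests.** The following vertices are the *tests* of a kept class $h$. Each has a formula $\kappa$ saying that it can be released.

- A gate $g\in W\setminus\{s\}$ owned by $h$ has $\kappa_g=\mathsf{Jump}_g(z_h)$.
- A high exit $x$ of a boxed child $u$ of $h$ has $\kappa_x=\bigvee_{K\ni x}\big(K\in\omega_h(u)\wedge\mathsf{Box}_{u,K}(\bar z_h)\big)$.

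Each kept vertex $x$ has a formula $\delta_x$ that excuses it from being matched.

- $\delta_s$ is false.
- For a gate $x\ne s$, formula $\delta_x$ is $x\in K_{[x]}$.
- For an exit $x$ of a boxed class with entry $y$, formula $\delta_x$ is $\kappa_x\vee\kappa_y\vee\delta_{p(y)}$.
- For an exit $x\ne s$ of a kept class $v$, formula $\delta_x$ is $x\in K_v\vee\bigvee\kappa_{x'}$, where $x'\preceq x$ ranges over the tests of the classes heavy for $v$.

**Constraints.** Along the spine we require $z_{v^+}\Rightarrow z_v$, and $z_{[s]}$ must be a type. For each kept vertex $x$ with class $v$, we require $\delta_x\vee\lambda_x(z_v)$, and we require $\delta_x\vee\chi_y$ for each successor $y$. Here $\mathsf{step}_y$ denotes a $\rho_y$-step, and $\chi_y$ is as follows.

| Successor $y$ | $\chi_y$ |
|---|---|
| gate with $[y]$ kept | $\kappa_y\vee\big(y\notin K_{[y]}\wedge\mathsf{step}_y(z_v,z_{[y]})\big)$ |
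| gate with $[y]$ boxed | $\kappa_y\vee\bigvee_K\big(K\in\omega_v([y])\wedge\mathsf{Box}_{[y],K}(\bar z_v)\big)$ |
| ascending, in $W$ | $y\notin K_v\wedge\mathsf{step}_y(z_{v^+},z_v)$ |
| on the border | $B_y(\bar z_{v^+})\wedge\mathsf{step}_y(z_{v^+},z_v)$ |

The *output* is $(\bar z_{[s]^+},z_{[s]})$.

**Lemma 11 (soundness).** *The output of each solution consists of the last $k+2$ entries of an element that satisfies $\varphi'_s$.*

*Proof.* Call a kept vertex $x$ *open* if $\kappa_{x'}$ is false for all tests $x'\preceq x$. Then $\delta_x$ is false for each open $x$, by induction along $\preceq$. Indeed, if $x\neq s$ is a gate or an exit of a kept class, then $p(x)$ is open. So $\chi_x$ holds, and it refutes the membership in $\delta_x$. If $x$ is an exit of a boxed class with entry $y$, then $p(y)$ is open. In each case the remaining disjuncts are false because $x$ is open.

An element *fits* $v$ if its padded sequence ends with the values of $z$ on the path from the top dummy class to $v$. We show, by induction from the leaves, that for open $x$ with class $v$, formula $\varphi'_x$ holds at every element $w$ that fits $v$. We know that $\lambda_x$ and all $\chi_y$ hold. Consider a successor $y$.

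- If $y$ is a gate and $\kappa_y$ holds, then $\mathsf{Jump}_y$ holds.
- If $y$ is a kept gate and $\kappa_y$ is false, then $y$ is open, and the child $wz_{[y]}$ fits $[y]$.
- If $y$ is ascending, then $\mathsf{step}_y$ ensures that $w$ has a parent, and this parent fits $v^+$. Either $y$ is open, or $y$ is on the border and $B_y$ holds at the parent.
- If $y$ is the entry of a boxed class $u$ and $\kappa_y$ is false, let $K$ be the largest member of the chain $\omega_v(u)$ for which $\mathsf{Box}_{u,K}(\bar z_v)$ holds. Each high exit $x'\notin K$ of $u$ has $\kappa_{x'}$ false. No test lies strictly between $y$ and $x'$, so $x'$ is open. As $x'\in v$, formula $\varphi'_{x'}$ holds at $w$. Together with $\mathsf{Box}_{u,K}$, this gives $\langle\rho_y\rangle_y\varphi'_y$ at $w$.

Finally, $s$ is open, and the spine constraints ensure that some element fits $[s]$. ∎

**Lemma 12 (completeness).** *If $\varphi'_s$ holds at $w$, then some solution has the last $k+2$ entries of $w$ as its output.*

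*Proof.* Fix a successful evaluation, and let $Y$ be the antichain of gates at which it uses $\mathsf{Jump}$. Call a vertex of $W$ *live* if it is not beyond a gate of $Y$. The evaluation maps the live vertices to $U$, sending edges to steps. By V4, live vertices in one class have the same image.

If a kept class $v$ contains a live vertex, let $z_v$ be the last entry of its image. On the spine, take the values from the padded sequence $w$; these choices agree. Choose the other $z_v$ arbitrarily. Then $\bar z_v$ and $\bar z_{v^+}$ are the correct windows whenever $v$ contains a live vertex.

Choose $\omega_v$ for $Y$ by Lemma 9. If $D_v$ has no live vertex, let $K_v$ contain all vertices. Otherwise let $K_v$ be the trace at $v$ of those gates of $Y$ that are owned by territories of classes light for $v$.

If a boxed child $u$ of $h$ has a live entry, then $K=\mathsf{tr}_u(Y)$ belongs to $\omega_h(u)$, and the evaluation witnesses $\mathsf{Box}_{u,K}(\bar z_h)$. Consequently,
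$$\kappa_x\text{ holds for each test }x\in Y,\text{ and for each }x\in\mathsf{tr}_u(Y)\text{ with such a }u.\tag{2}$$

If $D_v$ contains a live vertex, then $K_v$ contains none. It follows that each live kept vertex satisfies $\lambda_x$ and all $\chi_y$. It remains to prove $\delta_x$ for each kept $x$ that is not live. We use induction along $\preceq$.

- If $x$ is a gate, then $D_{[x]}\subseteq G_x$ has no live vertex, so $x\in K_{[x]}$.
- Let $x$ be an exit of a boxed class $u$ with entry $y$. If $y$ is live, then $x\in\mathsf{tr}_u(Y)$. Otherwise $y\in Y$, or $p(y)$ is not live. So (2) or the inductive hypothesis applies.
- Let $x$ be an exit of a kept class $v$. We may assume that $D_v$ has a live vertex. The gate $g\in Y$ with $g\preceq x$ is then owned by $F_v$, since otherwise $D_v\subseteq G_g$. Its owner lies in the territory of a kept class $h\in F_v$. If $h$ is light for $v$, then $x\in K_v$. If $h$ is heavy and owns $g$, then $\kappa_g$ is a true disjunct of $\delta_x$. Otherwise $h$ is heavy and $g$ is owned by $F_u$ for a boxed child $u$ of $h$, whose entry is live. By V2, the path from $g$ to $x$ passes through an exit $x'$ of $u$. This exit lies in $W$, so it is high and belongs to $\mathsf{tr}_u(Y)$. By (2), $\kappa_{x'}$ is a true disjunct of $\delta_x$. ∎

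**Lemma 13.** *The system has a tree decomposition of width $O(k^2)$ in which each bag contains the output variables.*

*Proof.* For kept $v$, let $\Gamma_v$ contain $K_v$, $\omega_v$, $\bar z_v$, $\bar z_{v^+}$, the output variables, and $\omega_h$ and $\bar z_h$ for each $h$ heavy for $v$. By Lemma 10, we have $|\Gamma_v|=O(k^2)$, and the classes $v$ for which $\Gamma_v$ contains a given variable are connected in $F$.

For a kept $x\in v$, formula $\delta_x$ uses only variables from $\Gamma_v$ and from $\Gamma_{u(x)}$ for at most one kept child $u(x)$ of $v$. The valley of this child contains a vertex strictly before $x$. A constraint at $x$ uses the same two sets, and also $\Gamma_{[y]}$ if it concerns a kept gate $y$.

For each kept gate $y\neq s$, add to the tree of kept classes an edge from $[y]$ to its sibling $u(p(y))$, if the latter exists. Order the classes from the top down, and order siblings by the distance of their valleys from $r$. By V3, the earlier neighbours of a class are its parent and at most one sibling, and these two are adjacent. This order gives a tree decomposition with at most three classes per bag. The classes used by a constraint are pairwise adjacent, so they share a bag. Replacing each $v$ by $\Gamma_v$ proves the lemma. ∎

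The conditions on $K_v$ and $\omega_v$ do not depend on the KB, and we list them as facts over polynomially many fresh constants. Each constraint is then a positive formula of polynomial size. With one predicate for each subformula and each bag, Lemma 13 yields a datalog program with $O(k^2)$ variables per rule. By Lemmas 11 and 12, it solves the task. All of its ingredients are computable in polynomial time for fixed $k$, which completes the proof of Theorem 1. ∎

## E Proof of Theorem 2

Put $m=\binom\ell2$ and $c=6m^2$. Each width is at most $n$, so $m\le n$. The query $q$ has the role $R$ on every edge and a separate concept $A_x$ on each vertex $x$.

Identify the two-element subsets of $\{1,\dots,\ell\}$ with the *levels* $1,\dots,m$. A *value* for the level $\{i,i'\}$ assigns two adjacent vertices of $H$ to $i$ and $i'$. Then $H$ has an $\ell$-clique iff one can choose a value for each level so that the values agree on shared indices. We index the $n$ vectors of each code by the vertices of $H$.

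Each KB generates a finite tree below an individual $a$, and we describe this tree by *kinds* of nodes. Each kind $t$ has a concept $C_t$, and the ABox asserts the concept of the root's kind of $a$. We write $C_t\sqsubseteq\exists R.C_{t'}$ if nodes of kind $t$ have a child of kind $t'$, and $C_t\sqsubseteq A_x$ if $x$ is *allowed* at kind $t$.

Only the kinds that carry a value depend on $H$, each on one edge. If $H$ has an edge, then all its kinds are generated. Each axiom and fact mentions at most two kinds, which gives statement 2. The bound $O(n^5)$ follows by counting kinds and axioms, and the KBs are satisfiable because they do not mention $\bot$. If $H$ has no edge, the elements required below do not exist and $q$ is not entailed. It remains to prove statement 1.

### E.1 A Transitive Role

A *link* is a pair of levels $j<j'$ that share an index. There are at most $m^2$ links. By Lemma 7, each link can be given its own bundle of ascending vertices, with a code, so that the bundles are mutually incomparable. A vertex is *central* if it is beyond no vertex of these bundles. Every other vertex $x$ is beyond the first vertex of exactly one chain $C$. Its *rank* is the number of $y\in C$ with $y\preceq x$.

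Below $a$, the tree passes through levels $m,\dots,1,0$, where level 0 has one dummy value. At the start of each level it branches over all values, and each value is carried by an unbranched path of $n$ nodes. Role $R$ is transitive.

Central vertices are allowed exactly on level 0. Let $x$ belong to chain $C$ of the link $j<j'$ with shared index $i$. At a node on one of these levels, let $a_C$ be the $C$-coordinate of the code vector of the vertex assigned to $i$. We allow $x$ on level $j$ if its rank is at most $a_C$, and on level $j'$ if its rank exceeds $a_C$. It is allowed nowhere else.

Given a clique, take the corresponding branch. Each vertex is allowed on exactly one of its levels. Moving away from $r$, the level changes only at ascending vertices, and there it increases. Placing the vertices within each level according to a topological order of $G$ gives a match.

Conversely, take a match. The central vertices are connected, so they are mapped to a single path on level 0. Call the branch ending in this path the *main branch*. Suppose that its values on a link $j<j'$ disagree. Their code vectors $(a_C)$ and $(a'_C)$ are incomparable, so $a_C<a'_C$ for some $C$.

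Follow the path in $G$ from the central vertices to the element of $C$ of rank $a_C+1$. None of its vertices is allowed on level $j'$ of the main branch. Moreover, a node on level $j$ or $j'$ lies on the main branch if it is related by $R$, in either direction, to a main-branch node on level 0 or $j$. By induction, all non-central vertices of the path are mapped to level $j$ of the main branch. The last of them is not allowed there, a contradiction. So the values agree.

### E.2 A Reflexive Role

Lemma 7 gives mutually incomparable bundles $\mathcal B_1,\dots,\mathcal B_\ell$, with codes, of ascending vertices with $\mathsf{len}\ge m+1$. Define central vertices as before. For each chain $C$, choose a path that moves away from $r$, starts with the first vertex of $C$, and has ascending vertices $x_1,\dots,x_{|C|+m+1}$, the last of which ends the path.

Individual $a$ forms level $m+1$. For $0\le j\le m$, each node on level $j+1$ has one child for each value of level $j$, again with one dummy value on level 0. Role $R$ is reflexive. Every vertex is allowed everywhere, with three exceptions.

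- Central vertices are allowed only on level 0.
- Vertex $x_{|C|+m+1}$ is allowed only at $a$.
- Let $C\in\mathcal B_i$, and let a node on level $j$ assign to $i$ a vertex with code vector $(a_C)$. Then $x_t$ is allowed at this node only if $t=a_C+j$.

Given a clique, take its branch and map $r$ to level 0. Map $x_t$ to level $t-a_C$, truncated to the interval from 0 to $m+1$. Map every other vertex $y$ to the image of $p(y)$. This is a match.

Conversely, a match sends all central vertices to one node on level 0, which determines a main branch. The path chosen for $C$ is mapped to a walk from this node to $a$. The first visit of the walk to level $j\geq1$ is on the main branch. It is made by an ascending vertex $x_{t_j}$, and $t_1<\dots<t_m$. So $t_j-j$ is nondecreasing in $j$.

Hence, if levels $j<j'$ share the index $i$, their code vectors on the main branch satisfy $a_C\le a'_C$ for every $C\in\mathcal B_i$. Distinct code vectors are incomparable, so the values agree.

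### E.3 Nominals

Take a switchboard of order at least $m$ at a class $v$, and retain $\ell$ of its groups. For group $i$, choose distinct maximal outcomes $O_i(\gamma)$, one for each vertex $\gamma$ of $H$. For $1\leq j\le m$, let $v_j$ be the $j$th ancestor of $v$. For each exit $x$ in one of these outcomes, choose a vertex $x^j\in v_j$ beyond $x$. It exists because $\mathsf{rise}(x)\ge m$.

A kind is a class together with a *tag*. The tags of $v_j$ are the values of level $j$. The tags of a class in a cell are the options of that cell. Every other class has one dummy tag. The children of $a$ are the kinds of the top class of $F$. A node of class $u^+$ has children of all kinds of class $u$, except that the tags must be equal when $u$ and $u^+$ lie in the same cell.

Each vertex $y$ is allowed exactly at the kinds of class $[y]$, with one exception: if a tag of $v_j$ assigns $\gamma$ to $i$, then $x^j$ is not allowed at that kind for any $x\in O_i(\gamma)$.

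The ABox also contains a copy of $q$ without its root, on individuals $b_y$ for $y\ne r$. If the class of a kind $t$ owns a gate $g$, and its tag is an option containing $g$, we add $C_t\sqsubseteq\exists R.N_g$ and $N_g\sqsubseteq\{b_g\}$.

Given a clique $\gamma_1,\dots,\gamma_\ell$, choose options that produce the outcomes $O_i(\gamma_i)$, and choose the values of the clique on the levels. These tags determine a copy of $F$ in the tree. Map each vertex $y$ beyond a gate of a chosen option to $b_y$, and every other vertex to the node of its class. All vertices excluded by the exception are sent to individuals, so this is a match.

Conversely, take a match. The root is not sent to an individual, since none satisfies $A_r$. Call a vertex *live* if neither it nor any vertex before it is sent to an individual. An ascending successor of a live vertex is sent to the parent node. It is live, because nothing is allowed at $a$.

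By V4, live vertices in one class have the same image. The classes with live vertices form a subtree of $F$, whose intersection with each cell is connected. So the live vertices in a cell all see the same option. Choose this option, or an arbitrary one if the cell has no live vertex. Then each vertex that is not live is beyond a gate of a chosen option.

All these gates are owned by $F_v$, so the least vertex of $D_v$ is live. Its image has an ancestor $w_j$ of class $v_j$, and each live vertex of $v_j$ is sent to $w_j$. Suppose that the tag of $w_j$ assigns $\gamma$ to $i$, and let $x\in O_i(\gamma)$. Then $x^j$ is not live, so it is beyond a chosen gate $g$. By V2, we have $g\preceq x$. Since $x$ is also beyond a gate of group $i$, and gates of different groups are incomparable, $g$ belongs to group $i$.

Thus the chosen outcome of group $i$ contains $O_i(\gamma)$, and by maximality it equals $O_i(\gamma)$. This determines $\gamma$ independently of $j$, so the values agree. ∎

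## F Proof of Theorem 3

By Theorem 1, statement 1 implies statements 2 and 3. Now suppose that the width is unbounded on $\mathcal C$. For each $\ell\geq 3$, Theorem 2 then applies to shapes in $\mathcal C$ with arbitrarily large $n$.

Assume that $\mathcal C$ has compact rewritings with constant $d$. Ground a rewriting of $q$ over its own constants and the elements of $\mathsf{mat}(\mathcal K_H)$ for the complete graph $H$. This gives a propositional Horn program of size $n^{O(d^2)}$. Iterating its rules once for each ground atom gives a monotone circuit of size $n^{O(d^2)}$.

By statement 2 of Theorem 2, each input fact can be replaced by a conjunction of at most two edge variables. Conjoin the output with the disjunction of all edge variables. The resulting monotone circuit decides $\ell$-clique, and the exponent of its size does not depend on $\ell$. For large $\ell$ and $n$, this contradicts the bound $\Omega((n/\log n)^\ell)$. So statement 2 fails.

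Likewise, composing the map $H\mapsto\mathcal K_H$ with a polynomial-time algorithm for $\mathcal C$ gives circuits of size $n^d$ for $\ell$-clique for infinitely many $n$, with $d$ independent of $\ell$. Under the clique hypothesis, statement 3 therefore fails as well. ∎
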